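\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\struct}{\mathbb{S}}
\newcommand{\gh}{\widehat{\gamma}}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\npc}{\rho_{\mathrm{NPC}}}
\newcommand{\grise}{\textsc{Grise}}
\newcommand{\suprise}{\textsc{Suprise}}

\title{A Short Proof of Efficient Learning of Discrete Graphical Models}
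\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vuffray, Misra and Lokhov showed that Interaction Screening learns discrete graphical models, with arbitrary alphabets, bases and interaction orders, from a number of samples logarithmic in the number of variables. We give short self-contained proofs of their error bound for the estimator \grise\ and of their recovery guarantee for the algorithm \suprise, with the same constants. The only probabilistic step is Hoeffding's inequality, applied at pairs of vertices of an $\ell_1$-ball. The parameters of a clique are then isolated by one test function and the Cauchy--Schwarz inequality. The same proof lowers the sample bound for general alphabets in the indicator basis by a factor $e^{4\gamma}$, where $\gamma$ is the interaction strength. One secondary claim of the original paper, a global $\ell_2$ bound for pairwise models, is false as printed, and we prove its vertex-wise form.
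\end{abstract}

\section{Introduction}
A graphical model records which variables of a large system interact directly. Recovering these interactions from observations is a basic problem in statistics, physics and machine learning. For discrete variables the likelihood involves an intractable normalization, so efficient methods work one variable at a time.

Trees were treated by Chow and Liu \cite{CL}. Ising models were learned by logistic regression under incoherence assumptions \cite{RWL}, and then on all graphs of bounded degree by Bresler's greedy algorithm \cite{Bresler}. The Interaction Screening estimator of \cite{VMLC} brought the sample complexity close to the lower bound of \cite{SW}. Larger alphabets and higher orders were studied in \cite{HKM,KM,WSD}. Vuffray, Misra and Lokhov \cite{VML} then covered all discrete models, in any basis and any error norm. Their bounds are exponential in the true interaction strength $\gamma$, but only polynomial in the $\ell_1$-prior $\gh$ given to the algorithm.

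The analysis in \cite{VML} passes through five propositions and seven lemmas. It proves gradient concentration and restricted strong convexity separately. It bounds the curvature on cliques by expanding an inclusion--exclusion formula, and it treats pairwise models by a second argument based on conditional variances. Later work on continuous variables \cite{SSW,SJMVL} keeps the division into gradient and curvature bounds. The recent analysis in \cite{JSVLM} uses the robustness of gradient descent and concerns Ising models. For logistic regression there are concise proofs by Rademacher complexity \cite{WSD,GM}, but they rely on a Lipschitz loss. Applied directly to Interaction Screening, they would cost a factor exponential in $\gh$. We know of no earlier proof of the general theorems of \cite{VML} that is simpler than the original.

In this work we derive both theorems from two propositions, neither of which needs a lemma. Proposition~\ref{prop:energy} says that any point of the $\ell_1$-ball whose loss is nearly as small as that of the truth has nearly the correct local energy. Its proof bounds the excess loss from below by the diagonal of a bi-affine function, whose sampling error is largest at a pair of vertices. No gradient, Hessian or Taylor residual has to be estimated, and one event serves all norms, constraint sets and rounds of the algorithm. Proposition~\ref{prop:clique} recovers the part of the local energy that belongs to a clique. Its proof correlates the energy with that part divided by a conditional probability. In pairwise models these test functions are orthogonal within a color class, so the same computation gives the $\ell_2$ bound.

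Several ingredients are borrowed. The screening property and the scalar inequality \eqref{eq:scalar} come from \cite{VMLC}, and the reweighted distribution in Appendix~\ref{app:special} appears in \cite{SSW}. Controlling a quadratic risk on an $\ell_1$-ball by finitely many averages is classical \cite{JN,GR}. Lower bounds on conditional probabilities were used to isolate maximal terms in \cite{KM,VML}, and the use of a coloring is from \cite{VML}. Our test function combines inverse probability weighting \cite{HT} with the projections of the Efron--Stein decomposition \cite{ES}. The running time comes from the standard analysis of the Frank--Wolfe method \cite{FW,Jaggi}. Of these results, we prove everything that we use. The only outside theorem invoked in the main proofs is Hoeffding's inequality.

\section{Problem formulation}
This section recalls the setting of \cite{VML}. Appendix~\ref{app:statements} lists the places where we follow the proofs of that paper and not its printed wording, and explains why.

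\subsection{Models and local energies}
Each vertex $i\in\V=\{1,\dots,p\}$ carries a variable $\sigma_i$ in an alphabet $\A_i$ of size at most $q$. Each factor $k$ in a finite set $\K$ has a nonempty scope $\partial k\subseteq\V$ and a basis function $f_k$ of the variables $\sigma_{\partial k}$. The model is
\begin{equation}\label{eq:model}
\mu(\sigma)\propto\exp\Big(\sum_{k\in\K}\theta^*_kf_k(\sigma_{\partial k})\Big).
\end{equation}
Put $\K_u=\{k: u\in\partial k\}$, $\bK_u=|\K_u|$, $\bK=\max_u\bK_u$ and $L=\max_k|\partial k|$. Vertices that belong to no factor are ignored.

Define the centering operators
\[
C_jG=G-\frac1{|\A_j|}\sum_{\sigma_j}G,\qquad C_S=\prod_{j\in S}C_j .
\]
The $C_j$ commute, and $C_j$ annihilates every function that does not depend on $\sigma_j$. When the variables outside $S$ are fixed, $C_S$ is an orthogonal projection for the counting measure on the values of $\sigma_S$. The locally and globally centered basis functions of \cite{VML} are $g_{uk}=C_uf_k$ and $h_k=C_{\partial k}f_k$, and the basis is normalized so that $|g_{uk}|\le1$.

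For a vertex $u$, which will be clear from the context, the \emph{local energy} of $x\in\Real^{\K_u}$ is
\[
F_x=\sum_{k\in\K_u}x_kg_{uk}.
\]
It is linear in $x$ and satisfies $|F_x|\le\|x\|_1$ and $\sum_{\sigma_u}F_x=0$.

\subsection{Model selection problem}
We observe $n$ independent samples from $\mu$. We write $\E$ for the expectation under $\mu$ and $\E_n$ for the sample average. The vector $\theta^*_u=(\theta^*_k)_{k\in\K_u}$ is known to lie in $\Y_u\cap\B_u$, where $\Y_u$ is an arbitrary constraint set and
\[
\B_u=\{\theta\in\Real^{\K_u}:\|\theta\|_1\le\gh\}.
\]
The goal is to estimate its coordinates in a target set $\T_u\subseteq\K_u$ to within $\alpha/2$ in a given norm $\|\cdot\|$.

\subsection{Conditions for well-posedness}
Let $\X_u$ be the set of differences of two points of $\Y_u\cap\B_u$.
\begin{condition}\label{cond}
\leavevmode
\begin{itemize}
\item[(C1)] \textbf{Local learnability.} For some $\rho_u>0$ and all $x\in\X_u$, we have $\E[F_x^2]\ge\rho_u\|x_{\T_u}\|^2$.
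\item[(C2)] \textbf{Interaction strength.} At every vertex $u$ and every configuration, $|F_{\theta^*_u}|\le\gamma$.
\end{itemize}
\end{condition}
We assume (C2) throughout and write $\kappa=qe^{2\gamma}$.

\section{Generalized interaction screening}
This section presents the estimator, the identity behind it, and the first theorem.

\subsection{The estimator and the screening identity}
At a vertex $u$, \grise\ minimizes
\[
\Sn(\theta)=\E_n\big[e^{-F_\theta}\big]\qquad\text{over }\theta\in\Y_u\cap\B_u .
\]
A feasible point is \emph{$\epsilon$-optimal} if its value is within $\epsilon$ of the infimum.

Write $\mu_S=\mu(\sigma_S\mid\sigma_{\V\setminus S})$, with $\mu_\emptyset=1$. Dividing by $\mu_S$ removes the interactions of the variables in $S$. Indeed, conditioning on $\sigma_{\V\setminus S}$ gives, for every function $G$,
\begin{equation}\label{eq:screen}
\E\Big[\frac{G}{\mu_S}\Big]=\E\Big[\sum_{\sigma_S}G\Big].
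\end{equation}
For a single vertex, $\mu_u=e^{F_{\theta^*_u}}/Z_u$, where $Z_u=\sum_{\sigma_u}e^{F_{\theta^*_u}}$ does not depend on $\sigma_u$. Hence $\mu_u\ge1/\kappa$. The chain rule writes $\mu_S$ as a product of $|S|$ averages of such probabilities, so
\begin{equation}\label{eq:lower}
\mu_S\ge\kappa^{-|S|}.
\end{equation}

\subsection{Error bound for \grise}
The following is Theorem~1 of \cite{VML}.

\begin{theorem}[Error Bound for \grise]\label{thm:grise}
Suppose that Condition~\ref{cond} holds at $u$. Let $\alpha>0$, $\delta\in(0,1)$ and
\[
n\ge2^{14}\,\frac{\gh^2(1+\gh)^2e^{4\gamma}}{\alpha^4\rho_u^2}\log\frac{4\bK_u^2}{\delta}.
\]
With probability at least $1-\delta$, every $\epsilon$-optimal point $\that$ with $\epsilon\le\rho_u\alpha^2e^{-\gamma}/(20(1+\gh))$ satisfies $\|\that_{\T_u}-\theta^*_{\T_u}\|\le\alpha/2$.
\end{theorem}

We obtain it from a statement that involves neither the norm nor the constraint set. Let $w=e^{-F_{\theta^*_u}}$, so that $e^{-\gamma}\le w\le e^\gamma$.

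\begin{proposition}[Recovery of the Local Energy]\label{prop:energy}
Let $\epsilon>0$ and $n\ge32\,\gh^2e^{2\gamma}\epsilon^{-2}\log(4\bK_u^2/\delta)$. With probability at least $1-\delta$, every $\theta\in\B_u$ with $\Sn(\theta)\le\Sn(\theta^*_u)+\epsilon$ has an error $x=\theta-\theta^*_u$ that satisfies
\[
e^{-\gamma}\,\E[F_x^2]\le\E[wF_x^2]\le4(1+\gh)\,\epsilon .
\]
\end{proposition}
Both statements are proved in Appendix~\ref{app:grise}.

For computation, \cite{VML} calls $\Y_u$ \emph{parametrically complete} if every $\theta$ has an \emph{equi-cost projection}, meaning a point $\theta'\in\Y_u$ with $F_{\theta'}=F_\theta$. One then minimizes over $\B_u$ and projects the result. Appendix~\ref{app:time} shows that the minimization takes $O(1+\gh^2/\epsilon)$ passes over the data when $\epsilon\le1$.

\section{Structure identification and parameter estimation}
This section replaces (C1) by a condition on single cliques and states the second theorem.

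\subsection{Cliques and structure}
A \emph{clique} is the scope of a factor. For a clique $c$, write $x_c=(x_k)_{\partial k=c}$. For $\mathcal J\subseteq\K$, let $\M(\mathcal J)$ be the set of inclusion-maximal members of $\{\partial k:k\in\mathcal J\}$. The \emph{structure} of the model is
\[
\struct=\M(\K^*),\qquad\text{where }\K^*=\{k:\theta^*_k\ne0\}.
\]
Call a clique \emph{exposed} if no member of $\struct$ strictly contains it. The chromatic number $\chi$ is the least number of colors for $\V$ such that no factor of $\K^*$ contains two vertices of the same color.

\subsection{From local energies to clique parameters}
For $u\in c\subseteq\V$ and $x\in\Real^{\K_u}$, put
\[
H_c=\sum_{k:\,\partial k=c}x_kh_k,\qquad N_{u,c}(x)=\E\Big[\sum_{\sigma_{c\setminus u}}H_c^2\Big].
\]
This expectation involves only the marginal law of $\sigma_u$. The cliques have a \emph{nonsingular parametrization} with constant $\npc>0$ if
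\begin{equation}\label{eq:npc}
N_{u,c}(x)\ge\npc\|x_c\|_2^2\qquad\text{for all exposed $c$, all $u\in c$ and all $x\in\X_u$.}
\end{equation}
Together with \eqref{eq:npc}, the next statement gives Propositions~1 and~2 of \cite{VML}. It is proved in Appendix~\ref{app:structure}.

\begin{proposition}[Extraction of Cliques]\label{prop:clique}
Let $u\in\V$ and $x\in\Real^{\K_u}$.
\begin{itemize}
\item[(i)] If $u\in c$ and $x_k=0$ whenever $\partial k\supsetneq c$, then $N_{u,c}(x)\le\kappa^{|c|-1}\,\E[F_x^2]$.
\item[(ii)] If $L=2$, then $\sum_{j\ne u}N_{u,\{u,j\}}(x)\le\chi\kappa\,\E[F_x^2]$.
\end{itemize}
\end{proposition}

\subsection{Recovery guarantee for \suprise}
Algorithm~\ref{alg} is the procedure of \cite{VML} in our notation, and Theorem~\ref{thm:suprise} corresponds to their Theorem~2.

\begin{algorithm}[ht]
\DontPrintSemicolon
$\K^0\leftarrow\K$ and $\epsilon\leftarrow\npc\alpha^2e^{-\gamma}/(20(1+\gh)\kappa^{L-1})$\;
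\For{$t=0,\dots,L-1$}{
At each $u$, find an $\epsilon$-optimal point $\that^t_u$ of \grise\ with the coordinates outside $\K^t$ held at zero\;
For each $c\in\M(\K^t)$, set $\bar\theta^t_c\leftarrow|c|^{-1}\sum_{u\in c}(\that^t_u)_c$\;
Form $\K^{t+1}$ from $\K^t$ by deleting the factors whose scope is a clique $c\in\M(\K^t)$ with $\|\bar\theta^t_c\|_2<\alpha/2$\;
}
\Return $\widehat\struct=\M(\K^L)$ and the averages $\bar\theta^{L-1}_c$ for $c\in\widehat\struct$\;
\caption{\suprise\ \cite{VML}}\label{alg}
\end{algorithm}

\begin{theorem}[Recovery Guarantee for \suprise]\label{thm:suprise}
Assume (C2) and \eqref{eq:npc}, and suppose that $\|\theta^*_c\|_2\ge\alpha>0$ for every $c\in\struct$. Let
\begin{equation}\label{eq:n}
n\ge2^{14}q^{2(L-1)}\,\frac{\gh^2(1+\gh)^2e^{4\gamma L}}{\alpha^4\npc^2}\log\frac{4p\bK^2}{\delta}.
\end{equation}
With probability at least $1-\delta$, both of the following hold.
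\begin{itemize}
\item[(a)] $\widehat\struct=\struct$, and $\|\bar\theta^{L-1}_c-\theta^*_c\|_2\le\alpha/2$ for every $c\in\struct$.
\item[(b)] If $L\le2$, then $\sum_{c\in\struct:\,u\in c}\|(\that^{L-1}_u)_c-\theta^*_c\|_2^2\le\chi\alpha^2/4$ at every vertex $u$.
\end{itemize}
For parametrically complete constraint sets, with the conventions of Appendix~\ref{app:conv}, the running time is $\widetilde O(p\bK)$.
\end{theorem}

The proof is in Appendix~\ref{app:structure}. The original bound has an additional factor $L$ inside the logarithm, which comes from a union bound over the rounds. Keeping the weight $w$ in Proposition~\ref{prop:energy} also gives a version in which $N_{u,c}$ depends on the basis alone.

\begin{corollary}[Uniform Marginals]\label{cor}
Theorem~\ref{thm:suprise} remains true if $N_{u,c}(x)$ is replaced in \eqref{eq:npc} by $|\A_u|^{-1}\sum_{\sigma_c}H_c^2$.
\end{corollary}

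Table~\ref{tab} shows the resulting bounds for the families considered in \cite{VML}. The corollary and the table are established in Appendix~\ref{app:special}.

\begin{table}[ht]
\centering
\caption{Samples for structure recovery, omitting constants, logarithms and the factor $\gh^2(1+\gh)^2\alpha^{-4}$.}\label{tab}
\smallskip
\begin{tabular}{lccccc}
\toprule
Basis & Order & Alphabet & Bound in \cite{VML} & Bound here & Time\\
\midrule
Monomial & $L$ & $2$ & $4^Le^{4\gamma L}$ & $4^Le^{4\gamma L}$ & $\widetilde O(p^L)$\\
Indicator & $2$ & $q$ & $q^4e^{12\gamma}$ & $q^4e^{8\gamma}$ & $\widetilde O(p^2)$\\
Indicator & $L$ & $q$ & $q^{2L}e^{4\gamma(L+1)}$ & $q^{2L}e^{4\gamma L}$ & $\widetilde O(p^L)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future work}
The statistical guarantees for Interaction Screening follow from one concentration bound and the identity \eqref{eq:screen}. That identity cancels the linear term of the loss, isolates a clique, and makes the test functions of non-adjacent vertices orthogonal. Our argument keeps the factor $\alpha^{-4}$ of \cite{VML}. It would be interesting to know whether an equally short argument can reach $\alpha^{-2}$ without assuming sparsity.

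\appendix
\section*{Appendices}
Appendix~\ref{app:statements} compares our statements with the printed ones. Appendix~\ref{app:grise} proves Theorem~\ref{thm:grise}, Appendix~\ref{app:time} treats the optimization, and Appendix~\ref{app:structure} proves Theorem~\ref{thm:suprise}. Appendix~\ref{app:special} covers the special cases.

\section{About the statements}\label{app:statements}

\subsection{The interaction strength}
The displayed definition of $\gamma$ in \cite{VML} puts the absolute value outside the maximum over $\sigma$. The proofs there use the two-sided bound (C2), and the one-sided bound does not suffice.

To see this, take one variable and one basis function, equal to $-1$ on the first letter and to $1/(q-1)$ on the others. Let $\theta^*=\alpha=q-1$ and $\gh=2(q-1)$. The one-sided strength is $1$, and (C1) holds with $\rho_u=(q-1)^{-2}$, so the sample bound would be polynomial in $q$. The first letter has probability at most $e^{-q}$, so for large $q$ it is unlikely to be observed. In that case \grise\ returns $\gh$, with error $\alpha$.

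\subsection{The constant $\npc$}
In \cite{VML} this constant is defined through unit vectors on the cliques of $\M(\K)$. It is then applied to errors of any length, on the cliques of every $\M(\K^t)$. The cliques tested in a correct run are exactly the exposed ones, so \eqref{eq:npc} is the hypothesis used there.

A condition on $\M(\K)$ alone would not suffice. On two spins with basis $(\sigma_1\sigma_2,\sigma_1,\sigma_1,\sigma_2)$, the top clique is nonsingular. Yet the parameters $(0,1,-1,1)$ and $(0,0,0,1)$ give the same distribution and different structures.

\subsection{The $\ell_2$ bound for pairwise models}
Theorem~2 of \cite{VML} asserts the bound $\chi^2\alpha^2/4$ for the squared error summed over all of $\struct$. The argument there controls only the error of the estimate made at one vertex, as in our part (b). The global assertion is false.

Take $p$ spins, with the $p/2$ basis functions $\sigma_{2i-1}\sigma_{2i}$ and all parameters equal to $1$. Let $\alpha=\gamma=1$ and $\gh=\chi=\npc=2$. The sample bound allows $n=\Theta(\log p)$. The exact estimate of each parameter is the inverse hyperbolic tangent of $\E_n[\sigma_{2i-1}\sigma_{2i}]$, truncated to $[-2,2]$. These estimates are independent. By the central limit theorem, each errs by at least $n^{-1/2}$ with probability bounded away from zero. With high probability the total squared error is therefore $\Omega(p/\log p)$, whereas $\chi^2\alpha^2/4=1$.

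\subsection{The running time}\label{app:conv}
We use the conventions that underlie the running time in \cite{VML}. The parameters $L,q,\npc,\alpha,\gamma,\gh,\delta$ are fixed, $n$ is of the order of \eqref{eq:n}, and evaluating $g_{uk}$ has unit cost. In each round, an equi-cost projection supported on the remaining factors is available at cost $\widetilde O(\bK)$.

The proof of Lemma~6 in \cite{VML} also takes the projected point to lie in $\B_u$, which the definition does not guarantee. We assume that either this holds or $\Y_u$ is a linear subspace. The second alternative covers all the examples of \cite{VML}.

\section{Proof of the error bound for \grise}\label{app:grise}

\begin{proof}[Proof of Theorem~\ref{thm:grise}]
It is enough to treat $\epsilon=\rho_u\alpha^2e^{-\gamma}/(20(1+\gh))$. Proposition~\ref{prop:energy} applies because $32\cdot20^2\le2^{14}$. Since $\theta^*_u$ is feasible, we have $\Sn(\that)\le\Sn(\theta^*_u)+\epsilon$ and $x=\that-\theta^*_u\in\X_u$. Therefore
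\[
\rho_u\|x_{\T_u}\|^2\le\E[F_x^2]\le4(1+\gh)e^\gamma\epsilon=\rho_u\alpha^2/5 .\qedhere
\]
\end{proof}

We use Hoeffding's inequality \cite{Hoeffding} in the following form. If $Q$ is a fixed function with $|Q|\le b$, then $\E Q-\E_nQ>\epsilon$ has probability at most $\exp(-n\epsilon^2/(2b^2))$. We also use
\begin{equation}\label{eq:scalar}
e^{-z}-1\ge-z+\frac{z^2}{2+|z|}.
\end{equation}
For $z\le0$ this follows from the exponential series. For $z\ge0$ it rearranges to $(2+z)e^{-z}\ge2-z$, which is $\tanh(z/2)\le z/2$.

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
The possible errors form the polytope $D=\B_u-\theta^*_u$. It has $2\bK_u$ vertices, and $|F_x|\le2\gh$ for $x\in D$. For $x,y\in D$, let
\[
Q_{x,y}=wF_x\Big(\frac{F_y}{2+2\gh}-1\Big),\qquad\text{so that }|Q_{x,y}|\le4\gh e^\gamma .
\]
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have
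\[
\E Q_{x,y}-\E_nQ_{x,y}\le\epsilon
\]
at all $4\bK_u^2$ pairs of vertices. The left side is affine in $x$ and affine in $y$, so the inequality then holds on all of $D\times D$.

Since $w=1/(Z_u\mu_u)$, the identity \eqref{eq:screen} gives $\E[wF_x]=\E[Z_u^{-1}\sum_{\sigma_u}F_x]=0$. For $\theta=\theta^*_u+x$ as in the statement, \eqref{eq:scalar} now yields
\[
\epsilon\ \ge\ \E_n\big[w(e^{-F_x}-1)\big]\ \ge\ \E_nQ_{x,x}\ \ge\ \E Q_{x,x}-\epsilon\ =\ \frac{\E[wF_x^2]}{2+2\gh}-\epsilon .
\]
This is the second inequality of the proposition. The first follows from $w\ge e^{-\gamma}$.
\end{proof}

\section{Implementation of \grise}\label{app:time}
We minimize $\Phi=\log\Sn$ over $\B_u$ by the Frank--Wolfe method. The same argument applies when some coordinates are held at zero.

Start at $\theta=0$. At step $m=0,1,\dots$, choose a vertex $v$ of the ball that minimizes $\langle\nabla\Phi(\theta),v\rangle$, and move to $\theta+s(v-\theta)$ with $s=2/(m+2)$. The second derivative of $\Phi$ in a direction $x$ is the variance of $F_x$ under a reweighting of the samples, so it lies in $[0,\|x\|_1^2]$. Let $d_m$ be the optimality gap before step $m$. Convexity gives $\langle\nabla\Phi(\theta),v-\theta\rangle\le-d_m$, and hence
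\[
d_{m+1}\le(1-s)d_m+2\gh^2s^2 .
\]
By induction, $d_m\le8\gh^2/(m+2)$ for $m\ge1$. Since $\min\Sn\le\Sn(0)=1$, a gap of at most $\log(1+\epsilon)$ for $\Phi$ gives a gap of at most $\epsilon$ for $\Sn$. Thus $\lceil8\gh^2/\log(1+\epsilon)\rceil$ steps suffice, each of cost $O(n\bK_u)$.

\section{Proofs for structure and parameter estimation}\label{app:structure}

\subsection{Extraction of cliques}
\begin{proof}[Proof of Proposition~\ref{prop:clique}]
(i) Let $S=c\setminus u$ and $N=N_{u,c}(x)$. The operator $C_S$ sends $g_{uk}$ to $h_k$ if $\partial k=c$, and to $0$ if $\partial k\not\supseteq c$. Hence $C_SF_x=H_c$. As $C_S$ is an orthogonal projection, $\sum_{\sigma_S}F_xH_c=\sum_{\sigma_S}H_c^2$. By \eqref{eq:screen} and \eqref{eq:lower}, the test function $T=H_c/\mu_S$ satisfies
\begin{equation}\label{eq:test}
\E[F_xT]=N,\qquad\E[T^2]\le\kappa^{|S|}N .
\end{equation}
The Cauchy--Schwarz inequality gives $N\le\kappa^{|S|}\E[F_x^2]$.

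(ii) Every pair $\{u,j\}$ meets the hypothesis of (i). Let $T_j=H_{\{u,j\}}/\mu_j$ be its test function. If $i$ and $j$ are distinct vertices of the same color, both different from $u$, then $T_i$ does not depend on $\sigma_j$. By \eqref{eq:screen},
\[
\E[T_iT_j]=\E\Big[T_i\sum_{\sigma_j}H_{\{u,j\}}\Big]=0 .
\]
Therefore \eqref{eq:test} holds, with $|S|=1$, for $T=\sum_jT_j$ and $N=\sum_jN_{u,\{u,j\}}(x)$, where $j\ne u$ runs over one color class. As before, $N\le\kappa\E[F_x^2]$. Now sum over the $\chi$ classes.
\end{proof}

\subsection{Guarantee for \suprise}
\begin{proof}[Proof of Theorem~\ref{thm:suprise}]
Apply Proposition~\ref{prop:energy} at each vertex, with failure probability $\delta/p$ and the $\epsilon$ of Algorithm~\ref{alg}. The bound \eqref{eq:n} permits this, because $\kappa^{2(L-1)}e^{4\gamma}=q^{2(L-1)}e^{4\gamma L}$. We work on the event that all $p$ conclusions hold. The rest of the proof is deterministic.

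\emph{One round.} Suppose that $\K^*\subseteq\K^t$, as is the case for $t=0$. Then $\theta^*_u$ is feasible in round $t$. The error $x=\that^t_u-\theta^*_u$ lies in $\X_u$ and vanishes outside $\K^t$, and every $c\in\M(\K^t)$ is exposed. For $u\in c$, condition \eqref{eq:npc} and the two propositions give
\begin{equation}\label{eq:chain}
\npc\|x_c\|_2^2\le N_{u,c}(x)\le\kappa^{L-1}\E[F_x^2]\le\npc\alpha^2/5 .
\end{equation}
Averaging over $u\in c$ yields $\|\bar\theta^t_c-\theta^*_c\|_2<\alpha/2$. If $c\in\struct$, then $\|\theta^*_c\|_2\ge\alpha$ and $c$ is kept. Otherwise $\theta^*_c=0$ and $c$ is deleted. In particular $\K^*\subseteq\K^{t+1}$, so these conclusions hold in every round.

\emph{Termination.} Call the members of $\M(\K^t)\setminus\struct$ \emph{spurious at time $t$}. A clique that is spurious at time $t+1$ survived round $t$, so it was not yet maximal. It is therefore strictly contained in a clique deleted in that round, which was spurious at time $t$. Thus spurious cliques at time $t$ have size at most $L-t$, and $\M(\K^L)\subseteq\struct$.

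At time $L-1$ the spurious cliques are singletons, so no member of $\M(\K^{L-1})$ strictly contains a member of $\struct$. Every $c\in\struct$ is therefore maximal in the last round, where it is estimated and kept. This proves (a).

\emph{Pairwise models.} If $\{u\}\in\struct$, it is the only term of the sum in (b), and \eqref{eq:chain} applies. Otherwise all the terms are pairs. Summing the first inequality of \eqref{eq:chain} over them and using Proposition~\ref{prop:clique}(ii) bounds the sum by $\chi\alpha^2/5$.

\emph{Running time.} Compute each $\that^t_u$ by the method of Appendix~\ref{app:time}, followed by an equi-cost projection. If the result lies in $\B_u$, it is $\epsilon$-optimal. If instead $\Y_u$ is a linear subspace, the proof above still applies. The projection does not change $F_x$, and \eqref{eq:npc} holds for $x$ because a small multiple of $x$ lies in $\X_u$.

There are $pL$ such computations, each of cost $\widetilde O(\bK)$. The set $\M(\K^t)$ is found by listing and sorting the proper subsets of at most $p\bK$ scopes, each of size at most $L$. The total cost is $\widetilde O(p\bK)$.
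\end{proof}

\section{Application to special cases}\label{app:special}

\begin{proof}[Proof of Corollary~\ref{cor}]
Fix $u$ and let $\nu=w\mu/\E[w]$. Since $\E[w]\ge e^{-\gamma}$, Proposition~\ref{prop:energy} gives the same bound for $\E_\nu[F_x^2]$ as for $\E[F_x^2]$.

We have $F_{\theta^*_u}=C_u\log\mu$. Up to a constant, $\log\nu$ is therefore the uniform average of $\log\mu$ over $\sigma_u$. So $\sigma_u$ is uniform under $\nu$, and $C_j\log\nu$ is the uniform average of $C_j\log\mu$ over $\sigma_u$. It follows that $\nu(\sigma_j\mid\sigma_{\V\setminus j})$ is at least $1/\kappa$ and depends on no other variable of the same color as $j$. These two facts are all that Proposition~\ref{prop:clique} uses about $\mu$. We may thus take the expectations at $u$ in the proof of Theorem~\ref{thm:suprise} under $\nu$. This turns $N_{u,c}(x)$ into $|\A_u|^{-1}\sum_{\sigma_c}H_c^2$.
\end{proof}

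\subsection{Binary models in the monomial basis}
Let $\A_i=\{-1,1\}$, and take one function $f_c=\prod_{j\in c}\sigma_j$ for each nonempty set $c$ of at most $L$ vertices. Then $N_{u,c}(x)=2^{|c|-1}x_c^2$. Theorem~\ref{thm:suprise} applies with $\Y_u=\Real^{\K_u}$, $\npc=1$ and $\bK\le p^{L-1}$, and gives the first row of Table~\ref{tab}.

\subsection{Arbitrary alphabets in the indicator basis}
For each such set $c$ and each configuration $s$ on $c$, take
\[
f_{c,s}=\prod_{j\in c}\big(\mathbf 1[\sigma_j=s_j]-|\A_j|^{-1}\big),
\]
so that $\bK\le p^{L-1}q^L$. Let $\Y_u$ be the subspace in which every array $(\theta_{c,s})_s$ sums to zero along each of its indices. Applying $C_c$ to the array of each clique $c$ is an equi-cost projection of cost $O(L\bK)$, and it leaves deleted cliques at zero.

For $x\in\Y_u$ we have $H_c(\sigma_c)=x_{c,\sigma_c}$, and hence $\sum_{\sigma_c}H_c^2=\|x_c\|_2^2$. Corollary~\ref{cor} applies with $\npc=1/q$, in place of the value $e^{-2\gamma}/q$ used in \cite{VML}. Therefore
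\[
n\ge2^{14}q^{2L}\,\frac{\gh^2(1+\gh)^2e^{4\gamma L}}{\alpha^4}\log\frac{4q^{2L}p^{2L-1}}{\delta}
\]
samples suffice, which gives the last two rows of Table~\ref{tab}.

\end{document}
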